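# A FINITE BASIS THEOREM FOR NEAR-KÖNIG GRAPHS

Claude

*Autonomous unpublished manuscript*

## Abstract

König graphs, whose node-covering number $\tau$ equals their matching number $\nu$, are characterized by a few excluded even subdivisions. We show that such a characterization exists for every value of $\tau-\nu$. Call a subgraph $H$ of $G$ nice if $\nu(G)=\nu(H)+\nu(G-V(H))$. For each $k\ge1$ there is a finite set of graphs, each with $O(k^6)$ edges, such that $\tau(G)-\nu(G)\ge k$ if and only if an even subdivision of one of them is a nice subgraph of $G$.

We also treat the node-packing problem $\max\{1\cdot x: Ax\le w,\ x\ge0,\ x\text{ integral}\}$, where $A$ is the edge-node incidence matrix of a graph without isolated nodes and $w$ is nonnegative and integral. If its value differs by $k$ from that of the integral dual, then both values, and that of the linear relaxation, are preserved by a spanning subgraph consisting of a forest and $O(k^6)$ further edges.

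## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. We write $\alpha(G)$ and $\nu(G)$ for the largest sizes of a stable set and of a matching, and $\tau(G)=|V|-\alpha(G)$ for the smallest size of a node-cover. Put
$$\kappa(G)=\tau(G)-\nu(G).$$
When $G$ has no isolated nodes, Gallai's identities give $\kappa(G)=\delta(G)-\alpha(G)$, where $\delta(G)$ is the smallest size of an edge-cover. The graphs with $\kappa(G)=0$ are the *König graphs*.

An *even subdivision* of a graph is obtained by inserting an even number of new nodes, possibly none, into each edge. Inserting two nodes raises both $\tau$ and $\nu$ by one, so even subdivision preserves $\kappa$. A subgraph $H$ of $G$, not necessarily induced, is *nice* if
$$\nu(G)=\nu(H)+\nu(G-V(H)).$$
When $G$ has a perfect matching, this says that $H$ and $G-V(H)$ both have one. Since $\tau(G)\ge\tau(H)+\nu(G-V(H))$, every nice subgraph satisfies $\kappa(H)\le\kappa(G)$.

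Deming [1979] and Sterboul [1979] characterized König graphs by configurations of alternating paths. Lovász [1983] showed that a graph with a perfect matching is a König graph if and only if it has no nice even subdivision of $K_4$ or of two disjoint triangles joined by an edge. Korach, Nguyen and Peis [2006] and Bonomo et al. [2013] gave versions for arbitrary graphs.

Tipnis and Trotter [1988] studied graphs that are close to being König graphs. With $A$ the edge-node incidence matrix and $w$ nonnegative and integral, they compared
$$\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge0,\ x\text{ integral}\}$$
with the value $\bar\alpha_w(G)$ of its linear relaxation. They characterized, by excluded even subdivisions, the graphs in which the difference is small for every subgraph and every $w$. The König property itself is far from hereditary, however: any graph becomes a König graph when a pendant edge is attached to each node. Their theorem therefore does not describe what makes the gap of one given graph large.

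In this paper we give such a description for every value of $\kappa$. Our main result, Theorem 3, states that $\kappa(G)\ge k$ if and only if $G$ has a nice even subdivision of one of finitely many graphs, each with at most $800k^6$ edges. Theorem 4 gives a corresponding sparse subgraph for every right-hand side $w$.

To our knowledge, no finite basis of this kind was known for any $k\ge2$. Levit and Mandrescu [2023] describe the graphs with $\kappa=1$ in other terms. The inequality $\kappa(G)<k$ can be tested in polynomial time for fixed $k$ (Razgon and O'Sullivan [2009], Lokshtanov et al. [2014]). Kratsch and Wahlström [2020] reduce this test, by a randomized algorithm, to an instance of size polynomial in $k$. Their reduction creates new adjacencies, so it does not exhibit an obstruction inside $G$.

## 2. Critical and Forced Edges

An edge is *$\alpha$-critical* if its deletion increases $\alpha$, and a graph is $\alpha$-critical if all its edges are. The following theorem is due to Lovász [1978]; see also Doignon, Fiorini and Joret [2009].

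**Theorem 1 (Lovász):** For each $p$, the connected $\alpha$-critical graphs with $|V|-2\alpha(G)=p$ are even subdivisions of finitely many graphs. $\square$

This does not suffice for our purpose. Deleting edges to reach an $\alpha$-critical graph may lower $\nu$, as it does for two triangles joined by an edge. The edges of a maximum matching must then be restored, and they may meet the subdivided paths arbitrarily often. We therefore treat both kinds of edges together.

Say that an edge is *forced by* a matching $M$ if it belongs to every matching that covers exactly the same nodes as $M$.

**Theorem 2:** Let $T$ be a maximum stable set of $G=(V,E)$, and put $p=|V|-2|T|$. Let $M_1$ and $M_2$ be matchings, possibly equal, each of which covers $T$. If every edge is $\alpha$-critical or is forced by $M_1$ or $M_2$, then
$$|E|-|V|\le p^6.$$

In an $\alpha$-critical graph without isolated nodes, every stable set is covered by a matching (Hajnal [1965]). Thus Theorem 2 contains Theorem 1, which we do not use in the proof.

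The proof is a dimension count. Lemma 1 is essentially the bound of Lovász [1977] for critical geometric graphs. Multiplying vectors from two representations, as we do in Lemma 3, is a device used by Kratsch and Wahlström [2020]. Comparing the certificates of the edges at one node goes back to Lovász's proof, and a related comparison of flows appears in Langberg, Sprintson and Bruck [2006]. The additional ingredient here is the quadratic expression (2) below, which isolates a single node.

For the rest of this section we assume the hypotheses of Theorem 2. Put $C=V\setminus T$, so that $|C|=|T|+p$. We write $N(X)$ for the set of neighbors of $X$ and $d(v)$ for the degree of $v$. If $X\subseteq C$ is stable, so is $(T\setminus N(X))\cup X$, and hence $|N(X)\cap T|\ge|X|$. By Hall's theorem,
$$\text{every stable subset of } C \text{ can be matched into } T. \tag{1}$$

Let $U$ be a real $T\times C$ matrix with algebraically independent entries at the edges of $G$ and zeros elsewhere. The submatrix with rows $Y$ and columns $X$ has independent columns if and only if $X$ can be matched into $Y$ (Edmonds [1967]). Since $M_1$ covers $T$, the space
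$$\Phi=\{\varphi\in\mathbb R^C: U\varphi=0\}$$
has dimension $p$.

**Lemma 1:** At most $\binom{p+1}{2}$ $\alpha$-critical edges have both ends in $C$.

**Proof:** Let $ab$ be such an edge, and let $S$ be a stable set of $G-ab$ with $|T|+1$ nodes. Then $X=S\cap C$ contains $a$ and $b$. Its neighbors in $T$ lie in $T\setminus S$, which has $|X|-1$ nodes. Hence some nonzero $\varphi_{ab}\in\Phi$ is supported on $X$.

The sets $X\setminus\{a\}$ and $X\setminus\{b\}$ are stable, so by (1) each indexes independent columns. It follows that $\varphi_{ab}(a)\varphi_{ab}(b)\ne0$. No other edge has both ends in $X$. The quadratic forms $\varphi\mapsto\varphi(a)\varphi(b)$ on $\Phi$, one for each edge being counted, are therefore linearly independent. $\square$

Let $Z\subseteq C$ consist of the ends of the edges counted in Lemma 1 and, for $i=1,2$, the $p$ nodes of $C$ that $M_i$ does not match to $T$. Every edge within $C$ has both ends in $Z$. Thus the nodes of $D=C\setminus Z$ have all their neighbors in $T$. By (1), the space
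$$\Psi=\{\psi\in\mathbb R^T: (\psi U)_u=0\text{ for all }u\in D\}$$
has dimension
$$|T|-|D|=|Z|-p\le p^2+2p.$$

The next lemma gives critical and forced edges a common description.

**Lemma 2:** For each edge $vu$ with $v\in T$ and $u\in C$, there are sets $X\subseteq C$ and $Y\subseteq T$ such that:

(i) $v\in Y$, $u\in X$, and $u$ is the only neighbor of $v$ in $X$;

(ii) $N(X)\cap T=Y$, and $X$ can be matched onto $Y$;

(iii) $D\setminus X$ can be matched into $T\setminus Y$.

**Proof:** Suppose first that $vu$ is $\alpha$-critical. Take a stable set $S$ of $G-vu$ with $|T|+1$ nodes, and put $X=S\cap C$ and $Y=(T\setminus S)\cup\{v\}$. Then (i) holds, $|X|=|Y|$, and $N(X)\cap T\subseteq Y$. The set $X\cup D$ is stable, so it can be matched into $T$. This matching must take $X$ onto $Y$, which gives (ii) and (iii).

Now suppose that $vu$ is forced by $M\in\{M_1,M_2\}$. Allow a step from a node $x\in C$ to the $M$-partner of any neighbor of $x$ in $T$. Let $X$ be the set of nodes reachable from $u$, and let $Y=N(X)\cap T$. Then $M$ matches $X$ onto $Y$. It also matches $D$ into $T$, so (ii) and (iii) hold.

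If $v$ had a neighbor $x\ne u$ in $X$, a shortest sequence of steps from $u$ to $x$, followed by the edges $xv$ and $vu$, would give an $M$-alternating cycle through $vu$. Switching on this cycle would show that $vu$ is not forced. This proves (i). $\square$

**Lemma 3:** We have
$$\sum_{t\in T}\binom{d(t)-1}{2}\le\binom p2\binom{(p+1)^2}{2}.$$

**Proof:** List the neighbors of each $t\in T$ as $t_0,\dots,t_{d(t)-1}$. The left-hand side is the size of
$$I=\{(t,a,b): t\in T,\ 1\le a<b\le d(t)-1\}.$$
Let $L\subseteq\mathbb R^I$ be spanned by the functions
$$(t,a,b)\longmapsto\bigl(\varphi(t_a)\varphi'(t_b)-\varphi(t_b)\varphi'(t_a)\bigr)\,\psi(t)\psi'(t),$$
with $\varphi,\varphi'\in\Phi$ and $\psi,\psi'\in\Psi$. This expression is multilinear, alternating in $\varphi,\varphi'$, and symmetric in $\psi,\psi'$. Hence $\dim L$ is at most the right-hand side of the lemma. It suffices to show that $L$ contains every unit vector.

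Fix $(v,a,b)\in I$, and put $u_1=v_a$, $u_2=v_b$, $u_3=v_0$. Let $X_i,Y_i$ be the sets that Lemma 2 gives for the edge $vu_i$. Write $1_v$ for the unit vector of $v$ in $\mathbb R^T$.

By (ii), there is a vector $\varphi_i$ supported on $X_i$ with $U\varphi_i=1_v$. By (i), it is nonzero at $u_i$ and zero at every other neighbor of $v$. It also vanishes on $N(t)$ for each $t\in T\setminus Y_i$. The vectors $\varphi=\varphi_1-\varphi_3$ and $\varphi'=\varphi_2-\varphi_3$ lie in $\Phi$. Put
$$\Delta(t,a',b')=\varphi(t_{a'})\varphi'(t_{b'})-\varphi(t_{b'})\varphi'(t_{a'}).$$
Then $\Delta(v,a',b')\ne0$ exactly when $(a',b')=(a,b)$.

If $t$ belongs to at most one of $Y_1,Y_2,Y_3$, then two of the vectors $\varphi_i$ vanish on $N(t)$. On $N(t)$, both $\varphi$ and $\varphi'$ are then multiples of the remaining vector, so $\Delta(t,a',b')=0$.

It remains to eliminate the nodes $t\ne v$ that belong to at least two of the sets $Y_i$. By (i), the restriction to $D$ of row $v$ of $U$ can be written as $h_1+h_2+h_3$, where $h_j$ vanishes on $X_i\cap D$ whenever $i\ne j$. Indeed, assign the entry at $u_1$ to $h_1$, the entry at $u_2$ to $h_2$, and all other entries to $h_3$.

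For $i\ne j$, there is a vector $\rho_{ij}\in\mathbb R^T$ that vanishes on $Y_i$ and satisfies $(\rho_{ij}U)|_D=h_j$. The equations indexed by $D\setminus X_i$ are solvable by (iii), and those indexed by $D\cap X_i$ read $0=0$ by (ii). Consequently $\Psi$ contains the four vectors
$$\psi=1_v-\rho_{12}-\rho_{23}-\rho_{31},$$
$$\theta_1=\rho_{21}-\rho_{31},\qquad\theta_2=\rho_{32}-\rho_{12},\qquad\theta_3=\rho_{13}-\rho_{23}.$$
Taking products coordinatewise, define
$$q=\psi^2-\psi(\theta_1+\theta_2+\theta_3)+\theta_1\theta_2+\theta_2\theta_3+\theta_3\theta_1. \tag{2}$$

Every $\rho_{ij}$ vanishes at $v$, so $q(v)=1$. Suppose that $t\ne v$ lies in $Y_2\cap Y_3$. Then $\theta_1(t)=0$ and $\psi(t)=-\rho_{12}(t)=\theta_2(t)$, whence
$$q(t)=\bigl(\psi(t)-\theta_2(t)\bigr)\bigl(\psi(t)-\theta_3(t)\bigr)=0.$$
The other two intersections are handled by permuting the indices cyclically.

Thus the function $(t,a',b')\mapsto\Delta(t,a',b')q(t)$, which belongs to $L$, is nonzero at $(v,a,b)$ and nowhere else. $\square$

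**Proof of Theorem 2:** Each $M_i$ has at most $p/2$ edges within $C$. By Lemma 1, $C$ therefore spans at most $\binom{p+1}2+p$ edges. Since $|V|=2|T|+p$ and $d-2\le\binom{d-1}2$ for $d\ge1$, Lemma 3 gives
$$|E|-|V|\le\sum_{t\in T}(d(t)-2)+\binom{p+1}2\le\binom p2\binom{(p+1)^2}2+\binom{p+1}2.$$
The last expression equals $p$ for $p=0,1$. For $p\ge2$, its two terms are at most $11p^6/16$ and $p^6/16$. $\square$

## 3. Near-König Graphs

We can now prove the main result.

**Theorem 3:** For each positive integer $k$ there is a finite set $\mathcal B_k$ of graphs, each with $\kappa=k$ and at most $800k^6$ edges, with the following property. A graph $G$ satisfies $\kappa(G)\ge k$ if and only if some nice subgraph of $G$ is an even subdivision of a member of $\mathcal B_k$.

**Proof:** Let $\mathcal B_k$ consist of the graphs with no isolated nodes, at most $800k^6$ edges, and $\kappa=k$. The "if" part follows from the observations in Section 1.

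Suppose that $\kappa(G)\ge k$. Delete edges one at a time for as long as this keeps $\nu$ unchanged and $\kappa\ge k$. Then discard the components with at most two nodes, and call the remaining graph $H$. The discarded single edges extend a maximum matching of $H$ to one of $G$, so $H$ is nice.

If an edge lies outside some maximum matching of $H$, its deletion preserves $\nu$ and so must bring $\kappa$ below $k$. Such an edge is therefore $\alpha$-critical. At least one such edge exists, since $\kappa(H)>0$. Deleting it lowers $\tau$ by only one, so $\kappa(H)=k$.

We claim that $H$ has no nonempty stable set $S$ such that $N(S)$ can be matched into $S$. Otherwise, fix such a matching and delete all other edges meeting $N(S)$. Both before and after the deletion, each of $\tau$ and $\nu$ equals $|N(S)|$ plus its value on $H-(S\cup N(S))$. By the choice of $H$, there were no edges to delete. But then the nodes of $S$ lie in components with at most two nodes, a contradiction.

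The claim shows that $H$ has minimum degree at least two and that no component is an even cycle. It also shows that every stable set $S$ satisfies $|N(S)|\ge|S|$, because a minimal violating set, with one node removed, could be matched onto its neighborhood.

A maximum stable set $T$ is thus covered by a matching. Augmentation never uncovers a node, so $T$ is covered by a maximum matching $M$. Every edge of $H$ that is not $\alpha$-critical lies in all maximum matchings, and hence is forced by $M$. Moreover,
$$|V(H)|-2|T|\le2\bigl(|V(H)|-|T|-\nu(H)\bigr)=2k.$$
Theorem 2 now gives $|E(H)|-|V(H)|\le64k^6$.

At most $k$ components of $H$ are cycles, since each is odd and contributes one to $\kappa$. The edges of the other components split into paths, possibly closed, whose ends have degree at least three and whose internal nodes have degree two. The number of these paths is
$$\tfrac12\sum_{d(v)\ge3}d(v)\le\tfrac32\sum_v(d(v)-2)\le192k^6.$$
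Shorten each path, two edges at a time, until it has at most four edges, and shorten each cycle component to a triangle. The resulting simple graph has at most $768k^6+3k$ edges, and $H$ is an even subdivision of it. It therefore belongs to $\mathcal B_k$. $\square$

The bound on the number of edges cannot be less than quadratic. Every nice subgraph of $K_{2k+2}$ has a perfect matching. If it has $2j>0$ nodes, then its value of $\kappa$ is at most $j-1$, with equality only when it is complete. Hence every basis for $k$ contains $K_{2k+2}$.

The proof also finds the obstruction. Lokshtanov et al. [2014] decide whether $\kappa(G)\ge k$ in time $2.32^k|V|^{O(1)}$, and the deletion procedure uses polynomially many such tests. Within a time bound of the same form, we obtain either a node-cover of size less than $\nu(G)+k$ or a nice subgraph as in Theorem 3.

## 4. Arbitrary Right-Hand Sides

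Now let $G$ have no isolated nodes, and let $w$ be nonnegative and integral. The integral dual of the node-packing problem has value
$$\delta_w(G)=\min\{w\cdot y: yA\ge1,\ y\ge0,\ y\text{ integral}\},$$
the least weight of an edge-cover. Thus $\alpha_w(G)\le\bar\alpha_w(G)\le\delta_w(G)$.

By a *2-matching* we mean a collection of node-disjoint single edges and odd cycles. We use three standard facts (see Nemhauser and Trotter [1974], Tutte [1953] and Schrijver [2003]):

- The linear relaxation has an optimum $x$ with $2x$ integral.
- Each extreme point of $\{y: yA\ge1,\ y\ge0\}$ is supported on node-disjoint stars and odd cycles, with value $1$ on the stars and $1/2$ on the cycles.
- A graph has a spanning 2-matching if and only if $|N(S)|\ge|S|$ for every stable set $S$.

Fix an optimum $x$ with $2x$ integral, and let $W$ be the set of nodes where $x$ is not integral. An edge $uv$ is *tight* if $x_u+x_v=w_{uv}$. No tight edge joins $W$ to $V\setminus W$. Let $G_W$ be the graph on $W$ formed by the tight edges.

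The following identity sharpens, for a single instance, the reduction to $w=1$ used by Tipnis and Trotter [1988].

**Lemma 4:** We have $2(\bar\alpha_w(G)-\alpha_w(G))=|W|-2\alpha(G_W)$.

**Proof:** Round $x$ up on a maximum stable set of $G_W$ and down on the rest of $W$. The result is feasible, so the left-hand side is at most the right-hand side.

Conversely, let $\xi$ be integral and feasible, and let $y$ be optimal for the dual linear program. By complementary slackness, $y$ is supported on tight edges and sums to one at every node with $x_v>0$. Adding the constraints within $V\setminus W$ with multipliers $y$ gives $\sum_{v\notin W}\xi_v\le\sum_{v\notin W}x_v$.

On $W$, the vector $y$ is a fractional perfect matching, so the stable sets of $G_W$ satisfy $|N(S)|\ge|S|$. Put $\eta=(\xi-x)|_W$. For $s\ge0$, the set $\{\eta>s\}$ is stable in $G_W$, and its neighbors lie in $\{\eta<-s\}$. The integrand in
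$$\sum_{v\in W}\eta_v=\int_0^\infty\bigl(|\{\eta>s\}|-|\{\eta<-s\}|\bigr)\,ds$$
is therefore nonpositive. For $s<1/2$ the two sets partition $W$, so the integrand is at most $2\alpha(G_W)-|W|$. This gives the reverse inequality. $\square$

The *cycle rank* of a graph is the least number of edges whose deletion leaves a forest.

**Theorem 4:** Let $G$ have no isolated nodes, let $w$ be nonnegative and integral, and put $k=\delta_w(G)-\alpha_w(G)$. Then $G$ has a spanning subgraph $H$ without isolated nodes, of cycle rank at most $(4k)^6+24k$, such that
$$\alpha_w(H)=\alpha_w(G),\qquad\bar\alpha_w(H)=\bar\alpha_w(G),\qquad\delta_w(H)=\delta_w(G).$$

**Proof:** Call a node $v$ *null* if $x_v=0$, and *free* if a tight edge joins it to a null node. No node of $W$ is free.

Choose a minimum-weight edge-cover $F$ that is a union of disjoint stars, and designate a center in each star. Then
$$\sum_{uv\in F}(w_{uv}-x_u-x_v)+\sum_{v\in V}(d_F(v)-1)x_v=\delta_w(G)-\bar\alpha_w(G). \tag{3}$$
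Let $M$ consist of one tight edge from each star that has one. Let $R$ be the set of nodes that are missed by $M$ and are not joined to a null node by a tight edge of $F$. Every node missed by $M$ is thus free or in $R$.

A node of $R$ is either an end of a nontight edge of $F$, or one of at most $d_F(c)-1$ unmatched leaves at a non-null center $c$. Since $2x$ is integral, (3) yields
$$|R|\le4\bigl(\delta_w(G)-\bar\alpha_w(G)\bigr)\le4k. \tag{4}$$

*The nodes in $W$.* Let $T$ be a maximum stable set of $G_W$. By the proof of Lemma 4 and Hall's theorem, $T$ is covered by a matching $M^*$ of $G_W$. For each $v\in R\cap W$, add to $G_W$ a new triangle $v'v''v'''$ and the edge $vv'$. Adding the nodes $v''$ to $T$ gives a maximum stable set $T'$ of the enlarged graph.

Let $M_1$ consist of the edges of $M$ within $W$ and all edges $vv'$ and $v''v'''$. This matching is perfect. Let $M_2$ consist of $M^*$ and all edges $v''v'''$. Both matchings cover $T'$. By Lemma 4 and (4), the parameter of Theorem 2 is
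$$p=|W|-2|T|+|R\cap W|\le4k.$$

Delete edges for as long as $T'$ remains a maximum stable set and each of $V(M_1)$ and $V(M_2)$ remains the node set of a matching. Keep the names $M_1,M_2$ for matchings with these node sets in the final graph. That graph satisfies the hypotheses of Theorem 2.

In a component with exactly half its nodes in $T'$, both matchings are perfect. An edge outside $M_1$ in such a component would be neither critical nor forced, so the component is a single edge. There are at most $p$ other components. Applying Theorem 2 to their union bounds the cycle rank by $p^6+p$.

Let $H_W$ be the restriction of the final graph to $W$. Then $T$ is a maximum stable set of $H_W$, since any stable set there can be extended by all the nodes $v''$. The matching $M_2$ misses the nodes $v'$, so it matches $T$ within $W$. For a stable set $S$ of $H_W$, we can thus match $S\cap T$ into $W\setminus T$ and, as in (1), match $S\setminus T$ into $T$. Hence $H_W$ has a spanning 2-matching.

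Finally, $M_1$ must contain every edge $vv'$. Its restriction $M'$ to $W$ therefore covers exactly the nodes of $W$ covered by $M$.

*The nodes outside $W$.* Let $M_0$ be the part of $M$ outside $W$. Some 2-matching of tight edges on $V\setminus W$ misses only free nodes. To obtain one, take an optimal extreme point of the dual and keep, outside $W$, its odd cycles and one edge from each of its stars. The center of a star with more than one edge is null, by complementary slackness.

Among all such 2-matchings, choose $K$ with the fewest edges outside $M_0$. On any component of $K\cup M_0$ that avoids $R$, we can replace $K$ by $M_0$. We may therefore assume that they agree on these components.

Consider an odd cycle $O$ of $K$ and a node $v$ of $O$ such that neither edge of $O$ at $v$ belongs to $M_0$. Starting from $v$, follow edges of $M_0$ and single edges of $K$ alternately for as long as possible. We claim that the resulting path $P$, which may have length zero, ends in $R$. Otherwise one of the following changes applies.

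- If $P$ has length zero or ends outside the odd cycles, switch on $P$ and replace $O$ by the perfect matching of $O-v$. Any node that becomes uncovered is free.
- If $P$ ends on another odd cycle, switch on $P$ and match the remaining nodes of both cycles along those cycles.
- If $P$ returns to $O$, use $P$ and the even arc of $O$ between its ends as a new odd cycle, and match the internal nodes of the other arc.

Each change uses only edges of $K\cup M_0$ and drops an edge of $O$ at $v$. This contradicts the choice of $K$.

Thus every component of $K\cup M_0$ that meets $R$ is either a path with an end in $R$, or an odd cycle with pendant paths ending in $R$. In the latter case, all its nodes missed by $M$ lie in $R$. So $K\cup M_0$ has cycle rank at most $4k$.

Let $R'$ consist of $R$ and the ends of the path components that meet $R$. Then $|R'|\le8k$. Every node of $V\setminus W$ outside $R'$ is covered by both $K$ and $M$, or by neither.

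*The subgraph $H$.* Begin with $H_W\cup K\cup M_0$ and add the edges of $F\setminus M$. Each added edge has its own leaf of $F$, missed by $M$. Unless that leaf lies in $R'$, the edge is pendant. The cycle rank therefore grows by at most $8k$.

Next consider the nodes of $V\setminus W$ missed by $K$. For each that has no tight edge of $F$ to a null node, add a tight edge of $G$ to a null node. These nodes lie in $R'$, so at most $8k$ edges are added. The resulting graph $H$ has cycle rank at most $(4k)^6+24k$.

Replacing the edges of $M$ within $W$ by $M'$ turns $F$ into an edge-cover contained in $H$. The two matchings consist of tight edges and cover the same nodes, so they have the same weight. Thus $\delta_w(H)=\delta_w(G)$.

Take $K$ together with a spanning 2-matching of $H_W$. Put weight $1$ on their single edges and $1/2$ on their cycles. For each uncovered node, add weight $1$ on a tight edge of $H$ to a null node. This is a dual solution complementary to $x$, so $x$ is optimal for $H$ and $\bar\alpha_w(H)=\bar\alpha_w(G)$.

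The tight graph of $H$ on $W$ lies between $H_W$ and $G_W$, which have the same stability number. Lemma 4 now gives $\alpha_w(H)=\alpha_w(G)$. $\square$

The objective $1\cdot x$ is essential in Theorem 4. Take a cycle of length $2m+1$ and replace each of $m$ pairwise nonadjacent nodes by two nonadjacent copies. Give the copies objective coefficient $1$ and the other nodes coefficient $2$, and let $w=1$. The integral primal and dual values are $2m$ and $2m+1$. Deleting any edge raises the primal value, yet the cycle rank is $m+1$.

We leave two questions open. The first is the correct exponent in Theorem 3, which we have placed between $2$ and $6$. The second concerns matching-covered graphs, that is, connected graphs in which every edge lies in a perfect matching. Lovász [1983] proved that such a graph has $\kappa\ge1$ exactly when it has a nice even subdivision of $K_4$ or of the triangular prism, both of which are themselves matching-covered. We do not know whether the obstructions for this class can be chosen matching-covered, and finite in number, for every $k$.
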